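# Online Portfolio Optimization in Sublinear Space: Tight Classical and Quantum Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum online portfolio algorithm of Lim and Rebentrost never writes down its portfolio vector, but it needs oracle access to the whole price history. We determine what an investor can achieve when all storage is counted and each day's prices are seen once. Suppose that there are $n$ assets and that the best constant rebalanced portfolio loses at most $L$ in log-wealth against the daily best assets. Up to logarithmic factors and the trivial bound given by the horizon, the optimal regret with $S\le n^{1-\Omega(1)}$ qubits is $\sqrt{n(L+1)/S}+L/S$. With $S$ classical bits there is an additional term $n/S$. Quantum memory therefore helps precisely when $L\ll n/S$, and the saving in space can be exponential. The advantage is unconditional, holds for arbitrary price sequences fixed in advance, and requires no QRAM.

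## 1 Introduction

### 1.1 Online optimization with limited memory

An online learner makes a decision, observes a loss function, and repeats. Its regret is the amount by which its total loss exceeds that of the best fixed decision. For $n$ experts and $T$ rounds, multiplicative weights achieves regret $O(\sqrt{T\log n})$ by storing one weight per expert.

Srinivas, Woodruff, Xu and Zhou [4] asked what is possible with $S\ll n$ bits. After progress in [5, 6], Peng and Rubinstein [7] showed that the answer against an oblivious adversary is $\tilde\Theta(\sqrt{nT/S})$. These results concern classical memory and linear losses. For linear losses the best decision is a single expert, which is cheap to remember once it has been found.

### 1.2 Portfolio optimization

In online portfolio selection [2, 3], the benchmark is the best constant rebalanced portfolio. It may combine many assets, and the usefulness of one asset depends on which others are held. The algorithm of Helmbold et al. [2] competes with this benchmark in linear space.

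Lim and Rebentrost [1] gave a quantum version whose run time scales as $\sqrt n$. It recomputes weights from oracles for all past days, so its workspace is small. As they point out, storing those oracles takes $O(Tn)$ space, far more than the classical algorithm uses. This leaves open whether a quantum investor has any space advantage once the input storage is counted.

### 1.3 Our work

We answer this question by finding both memory–regret tradeoffs. Let $R_Q$ and $R_C$ be the minimax expected total regret with $S$ qubits and with $S$ bits, over markets whose best constant rebalanced portfolio has log-loss at most $L$. Sections 2 and 3 give the definitions.

**Theorem 1 (Main result).** *Fix a lower bound $r\in(0,1/2]$ on the price relatives and a constant $c>0$. For large $n$, $T\ge2$, $0\le L\le T$ and $\mathrm{polylog}(nT)\le S\le n^{1-c}$,*

$$R_Q=\tilde\Theta\left(\min\left\{T,\ \sqrt{\frac{n(L+1)}S}+\frac LS\right\}\right),\qquad R_C=\tilde\Theta\left(\min\left\{T,\ \sqrt{\frac{nL}S}+\frac LS+\frac nS\right\}\right).$$

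The table compares the algorithms. Here $C$ is the fixed cost of investing in one asset for one day, as in [1].

| Algorithm | Storage | Total regret | Transaction cost |
|---|---|---|---|
| Helmbold et al. [2] | $\tilde O(n)$ bits | $\tilde O(\sqrt T)$ | $O(TnC)$ |
| Lim and Rebentrost [1] | all past prices | $\tilde O(\sqrt T)$ | $\tilde O(T^2C)$ |
| Algorithm 1 | $S$ bits | $\tilde O(\sqrt{nL/S}+(L+n)/S)$ | $O(TSC)$ |
| Algorithm 2, for $L\le n/S$ | $S$ qubits | $\tilde O(\sqrt{n(L+1)/S})$ | $O(TSC)$ |

Theorem 1 has three consequences.

1. **Exponential space advantage.** Let $T=n$ and $L\le n^{1-\Omega(1)}$. Polylogarithmically many qubits give regret $\tilde O(\sqrt{n(L+1)})$. A classical investor needs $\tilde\Omega(\sqrt{n/(L+1)})=n^{\Omega(1)}$ bits to match this.
2. **A threshold for the advantage.** For $L\ge n/S$, qubits improve the regret by at most logarithmic factors.
3. **The cost of diversification.** On unrestricted markets the optimal regret is $\tilde\Theta(\min\{T,\sqrt{nT/S}+T/S\})$. The term $T/S$ has no counterpart for experts.

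The classical algorithm averages about $S$ small learners. Each is too weak alone, so we arrange for an asset discovered by one to become usable by its successors. The quantum algorithm lets an asset accumulate amplitude while it performs well, and trades in a way that keeps the resulting state compressible. The quantum lower bound uses random losses at every time scale and a potential based on operator harmonic means.

### 1.4 Related work

The closest classical results are [4–7] and the interval-regret algorithm of Braverman et al. [8]. We are not aware of a published algorithm that competes with all rebalanced portfolios on arbitrary price sequences in sublinear space.

Several of our tools have precedents. Pools of experts and counterfactual insertion arguments appear in [5, 7], and protecting an expert by a baseline appears in [5]. Reducing smooth losses to a chain of linear learners is online gradient boosting [9]. Our token sampler is a form of sampling under signed updates [10]. The classical lower bound is a noiseless version of Shamir's hide-and-seek argument [11].

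Exponential quantum space advantages are known for other streaming problems [12–15]. Zhao et al. [16] obtain them for classification and dimension reduction from random samples. Like that work, we accumulate small rotations. The quadratic gain is that of Grover search, and we store superpositions of small sets as in [17]. Our lower bound is related to the effect of faults on quantum search [18] and to information bounds for bounded-round disjointness [19], but uses neither result.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $\Delta_n$ for the probability simplex. Logarithms and information are in base $e$ unless indicated. A dyadic interval has the form $\{a2^j+1,\dots,(a+1)2^j\}$. The adjoint of a channel $\mathcal N$ is $\mathcal N^\dagger$.

The notation $\tilde O$ hides powers of $\log(nT)$ and constants, both of which may depend on $r$ and $c$. "With high probability" means with probability $1-(nT)^{-a}$, where the constant $a$ can be chosen arbitrarily large. Failures of such events contribute $O(1)$ to expected regret. We let $\lambda$ be a sufficiently large multiple of $\log(nT)$.

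### 2.2 The computational model

**Data Input 1.** *At the end of day $t$, the learner reads that day's price relatives once, as a classical stream. They are never available again.*

For the lower bounds, the learner produces its portfolio each morning by an arbitrary quantum instrument on its memory. In the evening it applies an arbitrary channel depending on the day, the portfolio and the entire new price vector. Only the memory kept overnight is limited to $S$ qubits. Classical bits count toward this limit. A classical learner is defined in the same way with $S$ bits.

Our algorithms obey the space bound at all times. We use the arithmetic model of [1], which ignores rounding, and charge $O(\log(nT))$ bits per stored number.

## 3 The online portfolio optimization framework

On day $t$ the investor chooses $w^{(t)}\in\Delta_n$, then observes $\rho^{(t)}$ and incurs log-loss $-\log(w^{(t)}\cdot\rho^{(t)})$. The regret is the total log-loss minus

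$$L^*=\min_{u\in\Delta_n}\sum_{t=1}^T-\log(u\cdot\rho^{(t)}).$$

**Assumption 1.** *The vectors $\rho^{(t)}\in[r,1]^n$ are arbitrary, but fixed before trading starts.*

**Assumption 2.** *A bound $L\ge L^*$ is known.*

Normalizing to $\max_i\rho_i^{(t)}=1$, as in [1], preserves regret and can only decrease $L^*$. Our bounds therefore hold under either convention.

Put $\ell^{(t)}=\mathbf 1-\rho^{(t)}$ and $\phi(z)=-\log(1-z)$. We call $w\cdot\ell^{(t)}$ the *linear loss*, so the log-loss is $\phi(w\cdot\ell^{(t)})$. On $[0,1-r]$,

$$z\le\phi(z)\le z/r,\qquad 1\le\phi'\le1/r,\qquad 0\le\phi''\le1/r^2. \tag{1}$$

In particular, some asset has total linear loss at most $L$. We use two reductions for linear losses.

*Rounding.* Each day, draw $U$ uniformly from $[0,1]$. Say that asset $i$ *errs*, and give it loss 1, if $\ell_i^{(t)}>U$. Otherwise give it loss 0. This preserves the expected linear loss of every asset and of the learner. A bound that is affine in an asset's number of errors $M$ thus transfers to the original market with $M=L$.

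*Grouping.* Split the assets into $G$ groups, run a learner on each, and combine them by Fact 1 of the appendix with $\eta=1$. This replaces $n$ by $\lceil n/G\rceil$ and multiplies the memory by $G$. It doubles the loss bound and adds $\tilde O(1)$.

### 3.1 Keeping a good asset

We first show how to retain a good asset that is proposed only rarely.

**Lemma 1.** *Fix a sequence of errors and a division of the days into epochs, whose ends are announced as they occur. Suppose a given strategy has linear loss at most $\mu\ge1$ in each epoch, including an unfinished last one. After epoch $e$ we receive a proposal $z_e\in[n]$. The proposals are independent, and $\Pr[z_e=i]\ge\pi$ whenever $i$ did not err in epoch $e$.*

*Then $\tilde O(1)$ additional bits suffice for expected linear loss $\tilde O(\mu(M+1/\pi))$, where $M$ is the number of errors of any fixed asset $i^*$.*

*Proof.* An asset *fails* an epoch if it errs during it. Keep slots $0,\dots,H$, where $H=\lceil\log_2(T+1)\rceil$. Each holds an asset, initially arbitrary. Slot $k$ *expires* when its occupant has failed $2^k$ epochs since entering it. At the end of epoch $e$, all expired slots are refilled simultaneously. Slot 0 takes $z_e$, and slot $k\ge1$ copies the asset that slot $k-1$ held during epoch $e$. Slot $H$ never expires.

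For an epoch $e$, put $e_0=e$. Let $e_k$ be the first epoch after $e_{k-1}$ at whose end slot $k$ expires, or $\infty$ if there is none.

These times do not depend on $z_e,z_{e+1},\dots$. Indeed, slot 1 keeps its occupant through epoch $e_1$, and each higher slot receives assets only from the slot below it. Inductively, if the occupants of slots $k,\dots,H$ are determined through epoch $e_k$, then those of slots $k+1,\dots,H$ are determined through epoch $e_{k+1}$.

Call $e$ *promising* if, for every $k$ with $e_k<\infty$, the asset $i^*$ fails fewer than $2^k$ epochs in $(e_k,e_{k+1}]$. If $i^*$ enters slot 0 at a promising epoch, it occupies slot $k$ throughout $(e_k,e_{k+1}]$ for every such $k$. It is then held until the end.

Call $e$ a *chance* if it is promising, slot 0 expires at its end, and $i^*$ did not fail it. This is determined before $z_e$ is drawn. Each chance succeeds, meaning $z_e=i^*$, with probability at least $\pi$. The number $Y$ of chances up to the first success therefore has $\mathbb EY\le1/\pi$.

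For the analysis, construct a path through the slots by repeating two steps.

1. Follow slot 0 until it next expires, say at $e$. This costs one failed epoch.
2. If $e$ is not promising, choose $k$ such that $i^*$ fails at least $2^k$ epochs in $(e_k,e_{k+1}]$. Follow slot $j$ on $(e_{j-1},e_j]$ for $j=1,\dots,k+1$.

Step 2 has fewer than $2^{k+2}$ failed epochs and $k+1\le2^k$ pieces. Charge them to those $2^k$ failures of $i^*$. Different executions charge disjoint intervals. Step 1 is executed at most $2M+Y+1$ times up to the first success. At that success, abandon the construction and follow $i^*$ up the slots.

The path has $O(M+Y+H)$ pieces and failed epochs. Replace it by the given strategy in every failed epoch and in the unfinished one. Its loss is then $O(\mu(M+Y+H))$, and it still has $O(M+Y+H)$ pieces. The learner applies Fact 1, with $\eta=1$, to the slots and the given strategy. Summing that guarantee over the pieces proves the lemma. ∎

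Taking one-day epochs and uniform proposals, and then grouping, gives a baseline.

**Corollary 1.** *For $K\le n$, there is a classical learner with $\tilde O(K)$ bits and expected linear loss $\tilde O(L+n/K)$.*

### 3.2 A sampling-based learner for linear losses

The next learner bounds the *sum* of its regrets to many competitors, which we call *advisers*. There are at most $T$ rounds and polynomially many advisers.

Given scores $a_t(j)\le1$, define

$$W_j(t)=\sum_{u\le t}a_u(j),\qquad Q_j(t)=\max_{0\le s\le t}\big(W_j(t)-W_j(s)\big).$$

A *token* is a triple $(j,s,z)$ with $z\in(0,1]$. It is born in round $s$, and its value at time $t\ge s$ is $W_j(t)-W_j(s-1)-z$. It is alive until its value first becomes negative. We measure sets of tokens by Lebesgue measure in $z$.

Each level in $(\min_{u\le t}W_j(u),W_j(t)]$ has exactly one last upcrossing before or at time $t$. Hence the values of the live tokens of $j$ cover $[0,Q_j(t))$ exactly once, preserving measure.

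A *sampler of rate $\beta$* draws tokens from a Poisson process of intensity $\beta$, just before their birth rounds, and keeps them while they live. For fixed scores, its number of live tokens of $j$ is Poisson with mean $\beta Q_j(t)$. Our samplers always have $\tilde O(1)$ live and newborn tokens in expectation. Thus $\tilde O(1)$ storage places suffice with high probability, and we treat overflow as a failure event.

**Lemma 2.** *Fix losses $g_t(j)\in[0,1]$ for $N$ advisers, and let $\eta\in[1/T,1]$. There is a learner with $\tilde O(1)$ bits that uses and observes only $\tilde O(1)$ advisers per round, chosen before the round. Let $y_t$ be its loss. With high probability, the scores $y_t-g_t(j)-\eta$ satisfy*

$$\sum_jQ_j(t)\le\tilde O(N/\eta)\quad\text{for all }t.$$

*Proof.* We run stages $0,1,\dots$ in parallel, with independent randomness. Put $k_*=\lceil4\log(NT)\rceil$ and $\eta'=\eta/k_*$. Stage $k$ has losses $y_t^k$ and scores $y_t^k-g_t(j)-k\eta'$. Write $A_j^k(s,t)$ for the total score on $(s,t]$. We maintain

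$$\sum_jQ_j^k(t)\le B_k:=(3/4)^kNT.$$

Stage 0 follows any fixed adviser.

Stage $k+1$ samples the tokens of stage $k$ at rate $\beta=8\lambda(1+\log_2T)/B_k$. Each storage place acts as a strategy: it follows its token's adviser, or stage $k$ when empty. Combine these strategies and stage $k$ by Fact 1 with parameter $\eta'$. The regret to each on an interval $I$ is at most $\eta'|I|+F$, where $F=\tilde O(1/\eta)$.

Condition on the earlier stages and fix $t$. Suppose a sampled token born after $s$ is alive at $t$ with value at least $v$. Compare with following stage $k$ until its birth and its adviser thereafter. This gives, for every $j$,

$$A_j^{k+1}(s,t)\le A_j^k(s,t)-v+2F. \tag{2}$$

Even without such a token, (2) holds with $v=0$.

For each power of two $1\le v\le T$, order the live tokens of value at least $v$ from youngest to oldest. Mark an initial portion of measure $\lambda/\beta$, or all of them if their measure is smaller. With high probability every marked portion of measure $\lambda/\beta$ contains a sampled token. Let $E_j$ be the measure of the tokens of $j$ marked for some $v$. Then $\sum_jE_j\le B_k/8$.

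Fix $j,s$ and let $A=A_j^k(s,t)$. If $A>E_j+2$, some unmarked live token of $j$ has value in $[A-E_j-1,A)$. Since its value is below $A$, it was born after $s$. Round its value down to a power of two $v$. There is a sampled token of value at least $v$ born no earlier, so (2) applies with $v\ge(A-E_j-1)/2$. If $A\le E_j+2$, use $v=0$. Together the two cases give

$$Q_j^{k+1}(t)\le\tfrac12Q_j^k(t)+E_j+2F+2.$$

Summing proves the bound $B_{k+1}$ whenever $B_k\ge16N(F+1)$. Output the first stage at which this condition fails. Its index is at most $k_*$, so $k\eta'\le\eta$, and the lemma follows. ∎

### 3.3 The classical online portfolio optimization algorithm

Let $K=S/\mathrm{polylog}(nT)$ be a positive integer.

**Rounds.** Run the baseline of Corollary 1, and let $\bar\ell_t$ be its linear loss. End a *round* as soon as its loss within the round reaches 1. That loss is then below 2. The number $E$ of rounds satisfies $\mathbb EE=\tilde O(L+n/K)$. From now on we condition on the baseline's run.

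Within a round, the *protected asset* $i$ puts a fraction $\sigma_i$ into the baseline and the rest into asset $i$. Start with $\sigma_i=1/T$, and after each day set

$$\sigma_i\leftarrow\min\{1,\ \sigma_i(1+r\ell_i^{(t)}/2)\}.$$

Its losses $\hat\ell_i^{(t)}=(1-\sigma_i)\ell_i^{(t)}+\sigma_i\bar\ell_t$ sum to $O(\log T)$ over the round. Define the round's loss function by

$$f(w)=\sum_{t\text{ in the round}}\phi(w\cdot\hat\ell^{(t)}).$$

It is convex. By (1), there is $\Gamma=O(\log T)$ such that $\nabla f\in[0,\Gamma]^n$ and, for $v,w\in\Delta_n$ and $\alpha\in[0,1]$,

$$f(w+\alpha(v-w))\le f(w)+\alpha\nabla f(w)\cdot(v-w)+\Gamma\alpha^2. \tag{3}$$

Protection costs the comparator almost nothing. By convexity and (1),

$$\phi(u\cdot\hat\ell^{(t)})-\phi(u\cdot\ell^{(t)})\le\sum_iu_i\sigma_i(\bar\ell_t/r-\ell_i^{(t)}).$$

Let $\sigma_i^{\rm end}$ be the final fraction. Over the round, $\sum_t\sigma_i\bar\ell_t/r\le2\sigma_i^{\rm end}/r$, while the update rule gives $\sum_t\sigma_i\ell_i^{(t)}\ge2(\sigma_i^{\rm end}-1/T)/r$. The cost is thus at most $2/(rT)$ per round. It suffices to bound regret for the functions $f$.

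**Layers.** We use $K$ linear learners, called *layers*. They share their discoveries through slots. A layer cannot watch all earlier slots, so it searches among them in the same way that it searches among assets.

Set $b=n/K\ge n^c$, $K_d=\lceil K/b^d\rceil$ and $N_d=bK_d$. Let $D\le\lceil1/c\rceil$ be the first index with $K_D=1$. An adviser names an asset before each round.

- The advisers of rank 0 are the assets. Every layer sees them.
- For $d<D$, each layer owns $\tilde O(1)$ slots, which are advisers of rank $d+1$. Such a slot points to an adviser of rank $d$ and names the same asset. An empty slot names asset 1.
- A layer sees the rank-$(d+1)$ slots of the preceding $K_d$ layers.

Thus a layer sees $\tilde O(N_d)$ advisers of rank $d$.

> **Algorithm 1: Classical portfolio optimization in sublinear space**
>
> Let $w^0$ be concentrated on asset 1. Each layer $k=1,\dots,K$ does the following with its own randomness.
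>
> 1. In each round, give an adviser naming asset $i$ the loss $\partial_if(w^{k-1})/\Gamma$.
> 2. For each rank $d$ and each power of two $\eta\in[1/T,1]$, run Lemma 2 on the rank-$d$ advisers seen by the layer, if there are any.
> 3. Combine these learners by Fact 2. Call the resulting portfolio $v^k$ and its loss $y_t$. Set $w^k=(v^1+\dots+v^k)/k$.
> 4. For each $d<D$ and each $\eta$, run a fresh sampler of rate $\eta/N_d$ on the rank-$d$ scores $y_t-g_t(j)-2\eta$.
> 5. At the end of each dyadic interval $I$ of rounds, *catch* every adviser with a live token in step 4. Hold it for the next $|I|$ rounds in a slot reserved for intervals of that length.
>
> In each round, invest according to $w^K$ in the protected assets.

Each layer needs only $\tilde O(1)$ partial derivatives, for assets chosen before the round. They can be accumulated day by day, because the numbers $w^k\cdot\hat\ell^{(t)}$ are running averages of the numbers $v^k\cdot\hat\ell^{(t)}$. The total memory is $\tilde O(K)\le S$.

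Let $R_k(j,I)$ be the regret of layer $k$ to adviser $j$ on $I$, measured with the losses in step 1.

**Lemma 3 (Sharing).** *With high probability, for every rank-$d$ adviser $j$, every dyadic $I$, and every range $\mathcal K$ of at most $K_d$ consecutive layers that see $j$,*

$$\sum_{k\in\mathcal K}R_k(j,I)\le\tilde O\Big(\sqrt{N_d|\mathcal K||I|}\Big).$$

*Proof.* A layer's advisers and losses depend only on earlier layers, so Lemma 2 applies conditionally on those layers. The regret in Fact 2 is at most $\eta|I|+\tilde O(1/\eta)$. Hence the scores in step 4 satisfy $\sum_jQ_j(t)\le\tilde O(N_d/\eta)$. In particular, $\tilde O(1)$ slots suffice.

Suppose $R=R_k(j,I)\ge8$, and choose $\eta$ with $R/(8|I|)<\eta\le R/(4|I|)$. At the end of $I$ we have $Q_j\ge R/2$. Therefore

$$R^2\le\tilde O(N_d|I|). \tag{4}$$

If $d<D$, the conditional probability of not catching $j$ is at most $e^{-x_k}$, where $x_k=R^2/(16N_d|I|)$. Put $x_k=0$ when $R<8$.

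Starting at any layer, the running product of $e^{x_k}\mathbf 1[\text{layer }k\text{ misses }j]$ is a nonnegative supermartingale. A run of misses with $\sum x_k>\lambda$ thus has probability at most $e^{-\lambda}$. Use (4) for the layer that ends the run, and apply Cauchy–Schwarz. With high probability,

$$\sum_{k\in\mathcal K_1}R_k(j,I)\le\tilde O\Big(\sqrt{N_d|\mathcal K||I|}\Big), \tag{5}$$

where $\mathcal K_1$ is the part of $\mathcal K$ up to and including the first layer that catches $j$ at the end of $I$, or all of $\mathcal K$ if none does. Terms below 8 are absorbed because $|\mathcal K|\le N_d$. A union bound makes (4) and (5) simultaneous.

We now use downward induction on $d$. For $d=D$ there is only one layer, and (4) suffices. Let $d<D$. The case $|I|=1$ is trivial. Otherwise split $I$ into halves $I_1,I_2$. Define $\mathcal K_1$ as above for $I_1$, and put $\mathcal K_2=\mathcal K\setminus\mathcal K_1$. There are four rectangles of layers and rounds.

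On $\mathcal K_1\times I_1$, use (5).

On $\mathcal K_2\times I_2$, every layer sees one particular slot of rank $d+1$ that agrees with $j$. Cut $\mathcal K_2$ into at most $p=\lceil|\mathcal K|/K_{d+1}\rceil$ ranges of length at most $K_{d+1}$. The induction hypothesis gives $\tilde O(\sqrt{pN_{d+1}|\mathcal K||I|})$, and $pN_{d+1}\le2N_d$.

On $\mathcal K_2\times I_1$ and $\mathcal K_1\times I_2$, recurse on the interval length. Since

$$\sqrt{|\mathcal K_1||I|/2}+\sqrt{|\mathcal K_2||I|/2}\le\sqrt{|\mathcal K||I|},$$

each of the $O(\log T)$ levels of this recursion contributes $\tilde O(\sqrt{N_d|\mathcal K||I|})$. As $D$ is constant, the total overhead is polylogarithmic. ∎

**Theorem 2 (Guarantee of Algorithm 1).** *For every $L\ge L^*$, Algorithm 1 has expected regret $\tilde O(\sqrt{nL/S}+L/S+n/S)$.*

*Proof.* Fix $u\in\Delta_n$ and a round. Put $\delta_k=f(w^k)-f(u)$. Convexity and (3) with $\alpha=1/k$ give

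$$k\delta_k\le(k-1)\delta_{k-1}+\nabla f(w^{k-1})\cdot(v^k-u)+\Gamma/k.$$

Summing over layers and rounds bounds the regret by

$$\frac\Gamma K\sum_iu_i\sum_{k=1}^KR_k(i,[E])+\frac{\Gamma E(1+\log K)}K+O(1).$$

Split $[E]$ into $O(\log T)$ dyadic intervals and apply Lemma 3 with $N_0=n$. The bound becomes $\tilde O(\sqrt{nE/K}+E/K)$. Now use Jensen's inequality and $\mathbb EE=\tilde O(L+n/K)$. ∎

### 3.4 A quantum sketch with resets

An *ideal sketch* holds a counter vector $a\in\mathbb Z_{\ge0}^n$, initially zero. It supports three operations.

- **Step** adds 1 to every counter.
- **Reset**$(Z)$ sets $a_i=0$ for $i\in Z$.
- **Read** returns a set containing each $i$ independently with probability $\sin^2(a_i/\sqrt n)$, and clears all counters.

For $a_i\le\sqrt n$, this probability lies between $a_i^2/(2n)$ and $a_i^2/n$.

**Lemma 4.** *Suppose a program makes $\mathrm{poly}(nT)$ calls to ideal sketches. Suppose that, with high probability, all their counter vectors satisfy $\|a\|_2^2\le\kappa n$, where $\kappa=\tilde O(1)$. Then each sketch can be implemented with $\tilde O(1)$ qubits, changing the program's output distribution by an arbitrarily small inverse polynomial in total variation.*

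*Step and Read use $\tilde O(1)$ gates. Reset uses $\tilde O(1)$ gates per streamed element of $Z$, or $\tilde O(1)$ gates and quantum membership queries in total.*

*Proof.* Put $\theta=1/\sqrt n$. An exact implementation on $n$ qubits keeps the state

$$\bigotimes_{i=1}^n\big(\cos(\theta a_i)|0\rangle+\sin(\theta a_i)|1\rangle\big).$$

Step applies $e^{-\mathrm i\theta Y}$, where $Y$ is the sum of the single-qubit Pauli $Y$ operators. Reset replaces the specified qubits by $|0\rangle$. Read measures all qubits and then resets them.

Let $\Pi$ project onto Hamming weight at most $k$. If $\|a\|_2^2\le\kappa n$, then $\mathbb E\,2^{\rm weight}\le e^\kappa$, so the weight is at least $k$ with probability at most $2^{-k}e^\kappa$. The same bound holds throughout a Step that ends at $a$.

The operator $Y-\Pi Y\Pi$ has norm at most $2n$ and vanishes on weights below $k$. By Duhamel's formula, replacing $Y$ by $\Pi Y\Pi$ changes the result of this Step by at most $2\sqrt n\,(2^{-k}e^\kappa)^{1/2}$. Choose $k=O(\kappa+\lambda)$ large enough. A hybrid argument, stopped at the first violation of the counter bound, gives the claimed total error.

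The modified state always has weight at most $k$. Store its basis vectors as sorted lists $X\subseteq[n]$, using $O(k\log(2n))$ qubits.

To implement Reset, compute $|X\rangle\mapsto|X\setminus Z\rangle|X\cap Z\rangle$ and discard the second register. This map and its inverse are efficiently computable with $O(k)$ queries, so no other garbage is needed. For streamed $Z$, do this one element at a time.

To implement Step, define $V|X\rangle=\sum_{i\in X}|X\setminus\{i\}\rangle$ for $|X|\le k$. Then $\Pi Y\Pi=\mathrm i(V^\dagger-V)$. Prepare a uniform position $p\in[k]$ and flag failure if $p>|X|$. Otherwise reversibly map $|X,p\rangle$ to $|X\setminus\{x_p\},x_p\rangle$, where $x_p$ is the $p$th entry. Projecting the last register onto the uniform superposition over $[n]$ block-encodes $V/\sqrt{nk}$. This yields a block-encoding of $\Pi Y\Pi/(2\sqrt{nk})$. Since $\theta\sqrt{nk}=\sqrt k$, Fact 3 implements Step with $\tilde O(1)$ gates. ∎

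### 3.5 The quantum online portfolio optimization algorithm

An arbitrary market may keep many assets error-free for a long time. If we called Step every day, the sketch would cease to be compressible. We therefore call it only after every asset in our current sample has erred.

Work with rounded losses. Let $J=\lfloor\log_2\sqrt n\rfloor$, and let $m\le2^J$ be a power of two.

> **Algorithm 2: Quantum portfolio optimization in sublinear space**
>
> Keep sketches $0,\dots,J$ and one more, the *scout*. Every $m$ consecutive phases form an epoch. In phase $\tau=1,2,\dots$:
>
> 1. Read each sketch $j$ for which $2^j$ divides $\tau-1$. Let $P$ be the union of the outputs and $\{1\}$.
> 2. If an epoch has just ended, Read the scout. Propose a uniform element of its output, or asset 1 if the output is empty.
> 3. Apply Step to all sketches, including the scout.
> 4. On each day, let the *base strategy* be uniform on $P$. Reset the assets that err in all sketches, and remove them from $P$. End the phase when $P$ is empty.
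>
> Invest according to Lemma 1, applied to this base strategy and these proposals.

**Lemma 5.** *With ideal sketches, Algorithm 2 satisfies $\|a\|_2^2\le\kappa n$ at all times with high probability, where $\kappa=4+32(J+1)\lambda$.*

*Proof.* Fix $j$ and a phase $\sigma>1$ in which sketch $j$ is read. Condition on the history before that phase. Let $G$ be the set of assets with no error in the preceding $2^j$ phases. Each enters $P$ independently with probability at least $q=4^j/(2n)$.

Order $G$ by the day of the next error, latest first. This order is fixed because the market is fixed. If $|G|\ge\lceil\lambda/q\rceil$, then one of the first $\lceil\lambda/q\rceil$ assets enters $P$, except with probability $e^{-\lambda}$. The phase lasts until that asset errs. In either case, if the phase is completed, at most $\lambda/q$ members of $G$ pass through it without error. With high probability this holds for all $j,\sigma$.

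After any completed phase, let $A_i$ be the length of asset $i$'s current run of error-free phases. The last $2^{j+1}$ phases include a phase in which sketch $j$ is read, together with its $2^j$ predecessors. Hence

$$|\{i:A_i\ge2^{j+1}\}|\le2\lambda n/4^j\qquad(0\le j\le J).$$

During the next phase, every sketch has $a_i\le\min\{A_i+1,2^J\}$. Assets with $A_i\le1$ contribute at most $4n$ to $\|a\|_2^2$. For $j<J$, those with $2^{j+1}\le A_i<2^{j+2}$ contribute at most $32\lambda n$. The rest contribute at most $2\lambda n$. ∎

**Theorem 3 (Guarantee and run time of Algorithm 2).** *Let $L\le n/S$. With grouping and a suitable $m$, Algorithm 2 uses $S$ qubits and has expected regret $\tilde O(\sqrt{n(L+1)/S})$.*

*It takes $\tilde O(n)$ gates per day under Data Input 1. Given instead a quantum oracle for the current day only, it takes $\tilde O(S)$ gates and queries per day.*

*Proof.* By Lemmas 4 and 5, we may analyze ideal sketches. The base strategy loses at most $1+\frac12+\dots+\frac1n$ in a phase, and so at most $\mu=m(1+\log n)$ in an epoch.

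Its run does not depend on the scout's outputs. Condition on a run satisfying Lemma 5. The proposals are then independent. If $i$ has no error in an epoch and $X$ is the scout's output, Jensen's inequality gives

$$\Pr[i\text{ is proposed}]\ge\frac{m^2}{2n}\,\mathbb E\frac1{1+|X\setminus\{i\}|}\ge\frac{m^2}{2n(1+\kappa)}.$$

Lemma 1 and rounding give expected linear loss $\tilde O(mL+n/m)$ with $\tilde O(1)$ qubits.

Grouping replaces $n$ by $n'=\tilde\Theta(n/S)$. Choose $m$ to be the largest power of two at most $\max\{1,\sqrt{n'/(L+1)}\}$. The expected linear loss is then $\tilde O(\sqrt{n(L+1)/S})$. By (1), this also bounds the log-loss, and hence the regret. The gate counts follow from Lemma 4. ∎

For $L\ge n/S$, the term $n/S$ in Theorem 2 is at most $\sqrt{nL/S}$. Every learner has regret $O(T)$. This proves all upper bounds in Theorem 1. Both algorithms store their portfolios explicitly, so they hold at most $S$ assets each day.

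## 4 Lower bounds

All our hard markets have price relatives in $\{1/2,1\}$. Unused days are filled with the all-ones vector.

### 4.1 Classical memory

**Theorem 4.** *Even for $L=0$, we have $R_C=\Omega(\min\{T,n/S\})$.*

*Proof.* Use $N=\min\{T,\lfloor n/(128S)\rfloor\}$ days with $\rho^{(t)}=\mathbf 1-x^{(t)}/2$. Under $P_0$, all entries of $x^{(t)}$ are independent fair bits. Under $P_i$, coordinate $i$ is always zero, so $L^*=0$. The market is drawn from $P_i$ for a uniform $i$.

Let $m_t$ be the memory after day $t$, and put $\xi_{t,i}=\mathbb E_0[1-2x_i^{(t)}\mid m_1,\dots,m_t]$. By Bayes' rule, the likelihood ratio of the memory history under $P_i$ and $P_0$ is the martingale $Z_t=\prod_{u\le t}(1+\xi_{u,i})$. Pinsker's inequality and independence give

$$\sum_i\mathbb E_0\xi_{t,i}^2\le2I(x^{(t)};m_t\mid m_1,\dots,m_{t-1})\le2S.$$

Let $\tau$ be the first time $Z_t\ge2$, or $N$ if there is none. The total variation distance between the two history distributions is

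$$\mathbb E_0(1-Z_N)_+\le\mathbb E_0|Z_\tau-1|\le2\Big(\sum_{t\le N}\mathbb E_0\xi_{t,i}^2\Big)^{1/2}.$$

Its average over $i$ is at most $\sqrt{8NS/n}\le1/4$. The expected weight on the perfect asset is therefore at most $1/n+1/4\le1/2$. Each day has expected log-loss at least $1/8$. ∎

### 4.2 Finding a planted asset with quantum memory

Let $N=2^h\ge2$, $\beta=1/(2h)$ and $0<\gamma\le\beta$. The dyadic intervals of $[N]$ form a binary tree. Each asset is either *planted* or a *decoy*.

Independently for each asset and each non-root node, declare a *blackout* on that interval, with probability $\gamma$ for a planted asset and $\beta$ for a decoy. Set $y_i^{(k)}=1$ if step $k$ lies in a blackout of $i$. Otherwise $y_i^{(k)}$ is 0 for a planted asset and an independent fair bit for a decoy.

**Lemma 6.** *Plant one uniformly random asset. Suppose an algorithm reads $y^{(1)},\dots,y^{(N)}$ in order and keeps $S$ qubits after each vector. It then measures its memory to obtain a list of at most $m$ assets. The list contains the planted asset with probability at most*

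$$\frac{8m+32NSh^2/\gamma}{n}.$$

*Proof.* For a channel $\mathcal X$ and an operator $I\le G\le2I$, define

$$H_{\mathcal X}(G)=\big(\mathcal X^\dagger(G^{-1})\big)^{-1}.$$

This again lies between $I$ and $2I$. We have $H_{\mathcal B\circ\mathcal A}(G)=H_{\mathcal A}(H_{\mathcal B}(G))$, and Fact 4 gives $H_{\mathcal X}(G)\le\mathcal X^\dagger(G)$. For a triple of channels $\mathcal X=(\mathcal X^p,\mathcal X^d,\mathcal X^b)$, put

$$\Psi_s(\mathcal X,G)=H_{\mathcal X^p}(G)-s\,\mathcal X^{d\dagger}(G)+(s-1)\,\mathcal X^{b\dagger}(G).$$

Consider a node $v$. Let $A$ be the set of assets not blacked out at $v$ or an ancestor, and let $i\in A$. Let $\mathcal N_{v,A,i}$ be the triple of averaged channels that the algorithm applies during $v$ when $i$ is, respectively, planted, a decoy, or forced into a blackout throughout $v$. All other assets are decoys.

Define $\mathcal M_{v,A,i}$ in the same way, except that $A$ refers to the parent of $v$, so the blackouts at $v$ are also averaged. In both triples, the decoy channel does not depend on $i$.

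Put $q=(1-\gamma)/(1-\beta)$ and $s_j=2q^j$. Then $1\le q^h\le2$ and $2\le s_j\le4$. For a node $v$ of height $j$ and a state $\sigma$, define

$$e_v(A,i,\sigma)=\sup_{I\le G\le2I}\operatorname{tr}\sigma\Psi_{s_j}(\mathcal N_{v,A,i},G),\qquad E_j=\sup_{v,A,\sigma}\sum_{i\in A}e_v(A,i,\sigma).$$

We will prove

$$E_0=0,\qquad E_{j+1}\le2qE_j+\frac{2S}{\gamma\beta^2}. \tag{6}$$

*Leaves.* At a leaf, $\mathcal N^p=2\mathcal N^d-\mathcal N^b$. Thus $\Psi_2=H_{\mathcal N^p}(G)-\mathcal N^{p\dagger}(G)\le0$, with equality for $G=I$.

*Drawing the blackouts.* Let $v$ have height $j$ and write $\mathcal M=\mathcal M_{v,A,i}$. Let $A'$ keep each member of $A$ independently with probability $1-\beta$. Write $\mathbb E'$ for expectation conditioned on $i\in A'$, and put $\mathcal N=\mathcal N_{v,A',i}$. Then

$$\mathcal M^b=\mathbb E'\mathcal N^b,\quad \mathcal M^d=(1-\beta)\mathbb E'\mathcal N^d+\beta\mathcal M^b,\quad \mathcal M^p=(1-\gamma)\mathbb E'\mathcal N^p+\gamma\mathcal M^b.$$

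Set $Z=H_{\mathcal M^p}(G)$, $X=H_{\mathcal N^p}(G)$ and $Y=\mathcal M^{b\dagger}(G)$. Fact 4 gives

$$Z^{-1}\ge(1-\gamma)\mathbb E'X^{-1}+\gamma Y^{-1}.$$

Multiply by $Z$ on both sides. Use $ZU^{-1}Z=2Z-U+(Z-U)U^{-1}(Z-U)$ for $U=X$ and $U=Y$. Since $Y^{-1}\ge I/2$, we obtain

$$Z\le(1-\gamma)\mathbb E'X+\gamma Y-\tfrac\gamma2(Z-Y)^2.$$

As $s_{j+1}(1-\beta)=s_j(1-\gamma)$, it follows that

$$\Psi_{s_{j+1}}(\mathcal M,G)\le(1-\gamma)\mathbb E'\Psi_{s_j}(\mathcal N,G)-\tfrac\gamma2(Z-Y)^2. \tag{7}$$

*Joining two intervals.* Now let $v$ have height $j+1$ and children $v_1,v_2$, in time order. Put $\mathcal A=\mathcal M_{v_1,A,i}$, $\mathcal B=\mathcal M_{v_2,A,i}$ and $s=s_{j+1}$. The triple $\mathcal N_{v,A,i}$ is their componentwise composition. Define

$$Z=H_{\mathcal B^p}(G),\quad W=Z-\mathcal B^{b\dagger}(G),\quad \tau=\mathcal A^d(\sigma),\quad \tau_i=\mathcal A^b(\sigma).$$

Expanding both sides verifies the identity

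$$\operatorname{tr}\sigma\Psi_s(\mathcal N_{v,A,i},G)=\operatorname{tr}\sigma\Psi_s(\mathcal A,Z)+\operatorname{tr}\tau\Psi_s(\mathcal B,G)+(s-1)\operatorname{tr}(\tau-\tau_i)W. \tag{8}$$

To bound the last term, run $v_1$ from $\sigma$ with all assets decoys. Let $\xi_i$ indicate a blackout of $i$ at $v_1$, and let $I_i$ be its mutual information with the resulting memory. This experiment does not depend on $i$, so Fact 5 gives $\sum_iI_i\le S\log2$.

The average memory state is $\tau$, and the state given $\xi_i=1$ is $\tau_i$. Let $\omega$ be the outcome of measuring $W$, and put $u=\operatorname{tr}\tau W^2$. Cauchy–Schwarz, Pinsker's inequality and data processing give

$$|\operatorname{tr}(\tau-\tau_i)W|=\beta^{-1}|\mathbb E(\xi_i-\beta)\omega|\le\beta^{-1}\sqrt{uI_i/2}.$$

Apply (7) to the first two terms of (8), keeping the negative square from the second. Since

$$3\beta^{-1}\sqrt{uI_i/2}-\frac{\gamma u}2\le\frac{9I_i}{4\gamma\beta^2},$$

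we get

$$e_v(A,i,\sigma)\le(1-\gamma)\mathbb E'\big[e_{v_1}(A',i,\sigma)+e_{v_2}(A',i,\tau)\big]+\frac{9I_i}{4\gamma\beta^2}.$$

Neither $\sigma$ nor $\tau$ depends on $i$, and $(1-\gamma)\mathbb E'[\,\cdot\,]=q\,\mathbb E[\mathbf 1_{i\in A'}\,\cdot\,]$. Summing over $i$ proves (6). Consequently $E_h\le16NSh^2/\gamma$.

*The final measurement.* Let $F_i$ be the measurement operator for the event that $i$ is listed. Then $0\le F_i\le I$ and $\sum_iF_i\le mI$. Let $p_i$ be the probability of this event when $i$ is planted, and $f_i$ its probability when all assets are decoys.

At the root, take $G=(I-F_i/2)^{-1}$, so that $I\le G\le I+F_i$. For the initial state $\sigma$, the inequality $U\ge2I-U^{-1}$ gives $\operatorname{tr}\sigma H_{\mathcal N^p}(G)\ge1+p_i/2$. Therefore

$$e_{\rm root}([n],i,\sigma)\ge1+p_i/2-s_h(1+f_i)+(s_h-1)=p_i/2-s_hf_i.$$

Summing gives $\sum_ip_i\le8m+2E_h$, as required. ∎

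### 4.3 Regret with quantum memory

**Theorem 5.** *In the range of Theorem 1, $R_Q=\tilde\Omega(\min\{T,\sqrt{n(L+1)/S}+L/S\})$.*

*Proof.* Put $X=n/(C_0S\log^4n)$ for a sufficiently large constant $C_0$. Since $S\le n^{1-c}$, we may assume $X\ge8$.

*Case 1: $L\le n/S$.* The term $L/S$ is dominated here. Define

$$L'+1=\min\{\lfloor L\rfloor+1,\lfloor X/4\rfloor,\lfloor T/2\rfloor\}=\tilde\Omega(L+1).$$

Let $N=2^h$ be the largest power of two at most $\min\{T,\sqrt{X(L'+1)}\}$. Then $\max\{2,L'+1\}\le N\le X$. Plant one asset, take $\gamma=(L'+1)/(20Nh)$, and set $\rho^{(t)}=\mathbf 1-y^{(t)}/2$.

Fix a day, sample an asset from that day's portfolio, and keep it until the end. Lemma 6 shows that the expected weight on the planted asset is $O(1/n+1/C_0)\le1/10$. Given the past, each decoy has $y_i^{(t)}=1$ with probability at least $1/2$. The expected log-loss is therefore at least $9N/40$.

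Let $M$ count the planted asset's blackout days. Then $L^*\le M$ and $\mathbb EM\le Nh\gamma=(L'+1)/20\le N/20$. Also $\Pr[M>L']\le1/20$, and regret never exceeds $N$. Hence

$$\mathbb E[\text{regret}\cdot\mathbf 1_{M\le L'}]\ge9N/40-N/20-N/20=N/8.$$

Some market with $L^*\le L$ thus forces regret at least $N/8$.

*Case 2: $L>n/S$.* Set

$$q=\min\{\lceil\sqrt{L/X}\rceil,400S\},\qquad\epsilon=1/q,\qquad B=q^2,\qquad K=10q.$$

Then $q\ge100$ and $B\le L/2$. Let $N=2^h$ be the largest power of two at most $L/B$. Plant a uniformly random set $P$ of $K$ assets and take $\gamma=1/(4h)$.

Replace each bit $y_i^{(k)}$ by $B$ days with signs $z\in\{-1,1\}^B$, drawn independently given the bits. Relative to the uniform distribution, their density is $1+g(z)$ if the bit is 0 and $1-g(z)$ if it is 1, where

$$g(z)=\tfrac12\max\Big\{-1,\min\Big\{1,\epsilon\sum_tz_t\Big\}\Big\}.$$

The price relative is $\frac34(1+z_t/3)\in\{1/2,1\}$. Only $NB\le L$ days are used, so $L^*\le L$. Ignoring the common factor $3/4$, a portfolio's daily log-gain is $\log(1+w\cdot z/3)$. We use

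$$x-x^2\le\log(1+x)\le x-x^2/3\qquad(|x|\le1/3).$$

Condition on $P$, the blackouts and past prices. Today's signs are then independent of one another and of the portfolio. Their means have absolute value at most $\epsilon$, because changing one sign changes $g$ by at most $\epsilon$ and the density is at least $1/2$. A decoy's mean is nonpositive, since its block has density $1$ or $1-g$ and $g$ is increasing. The learner's conditional expected gain is therefore at most

$$\sum_{i\in P}\Big(\frac{\epsilon w_i}3-\frac{w_i^2}{36}\Big)\le\epsilon^2\sum_{i\in P}\min\Big\{1,\frac{w_i}{3\epsilon}\Big\}. \tag{9}$$

The numbers $\min\{1,w_i/(3\epsilon)\}$ sum to at most $q/3$. By systematic sampling, they are the inclusion probabilities of a random list of size at most $q$. Let $\pi$ be the expected fraction of $P$ in this list. The expectation of (9) is at most $10\epsilon\pi$. We claim that $\pi\le1/2000$ on every day.

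If $q=400S$, use the fact that the list has at most $S$ nats of information about $P$. For a list independent of $P$, Hoeffding's comparison [24] bounds the expectation of $\exp(|P\cap\text{list}|)$ by $\exp(2Kq/n)$. The variational inequality in Fact 5 then gives

$$\pi\le S/K+2q/n=1/4000+o(1).$$

Otherwise $q\ge\sqrt{L/X}$, so $N\le X$. Order the planted assets randomly, and condition on the first $K-1$ and all their data. The last is uniform among the remaining $n-K+1$ assets. An algorithm reading the bits $y^{(k)}$ can simulate the blocks and keep the list until the end, using $O(S\log n)$ qubits. By symmetry and Lemma 6, $\pi=O(S/n+1/C_0)$. This proves the claim, so the learner gains at most $\epsilon/200$ per day.

Finally, consider the uniform portfolio on $P$. For uniform signs, $V=\epsilon\sum_tz_t$ has $\mathbb EV^2=1$ and $\mathbb EV^4\le3$. Thus $\mathbb E|V|\ge1/\sqrt3$ by Hölder's inequality. Under the density $1+g$, the average sign has mean

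$$\tfrac\epsilon2\,\mathbb E\min\{V^2,|V|\}\ge\tfrac\epsilon2\big(\mathbb E|V|-\tfrac14\big)\ge\epsilon/7.$$

Under $1-g$ the mean is its negative. A planted asset is blacked out with probability at most $1/4$, so its average sign has mean at least $\epsilon/14$. This portfolio's average daily gain is at least

$$\frac\epsilon{42}-\frac19\Big(\frac1K+\epsilon^2\Big)\ge\frac\epsilon{100}.$$

The expected regret is therefore at least $NB\epsilon/200\ge L/(400q)=\Omega(\sqrt{XL}+L/S)$. ∎

Since $R_C\ge R_Q$, Theorems 4 and 5 complete the proof of Theorem 1.

## 5 Discussion and conclusion

Quantum memory can save exponential space in online portfolio selection even when no price history is stored. The saving is confined to markets in which some rebalanced portfolio stays within about $n/S$ of the daily best assets in total log-wealth. Beyond that point, Algorithm 1 is optimal up to logarithmic factors among all quantum learners.

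Three restrictions remain. The market is fixed in advance, whereas the setting of [1] also allows it to react to the investor. The lower bound $r$ on price relatives is treated as a constant. The logarithmic overhead in Lemma 3 grows as $S$ approaches $n$, so we do not determine the tradeoff for $S=n^{1-o(1)}$. Algorithm 2 also requires a memory that stays coherent between trading days, and its tolerance to noise is a natural next question.

## Appendix: Useful facts

**Fact 1 (Fixed share [20]).** *Given $m$ strategies with losses in $[0,1]$ and $\eta\in(0,1]$, there is a deterministic mixing rule storing $O(m)$ numbers with the following guarantee. On every interval, its loss is at most $1+\eta$ times that of any one strategy, plus $O(\log(mT)/\eta)$.*

To obtain this form, multiply the weights by $e^{-\eta\,\mathrm{loss}}$, normalize, and mix in a $1/T$ fraction of the uniform distribution. Every weight stays in $[1/(mT),1]$. Telescope its logarithm and use $1-e^{-\eta}\ge\eta/(1+\eta)$.

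**Fact 2 (Strongly adaptive regret [21]).** *Given $m$ strategies with losses in $[0,1]$, there is a mixing rule storing $O(m\log T)$ numbers whose regret on every interval $I$ is $O((\sqrt{\log m}+\log T)\sqrt{|I|})$.*

**Fact 3 (Hamiltonian simulation [22]).** *Given a block-encoding of $H/\alpha$ with $H$ Hermitian, one can implement $e^{-\mathrm itH}$ to error $\delta$ with $O(\alpha|t|+\log(1/\delta))$ uses of the encoding and its inverse. The additional gates per use are linear in the number of ancillas.*

**Fact 4 (Choi's inequality [23]).** *If $\Phi$ is positive and unital and $G>0$, then $\Phi(G)^{-1}\le\Phi(G^{-1})$.*

**Fact 5 (Information inequalities).** *If $\xi_1,\dots,\xi_n$ are independent classical variables and $M$ has $S$ qubits, then*

$$\sum_iI(\xi_i;M)\le I(\xi_1,\dots,\xi_n;M)\le S\log2.$$

*Measuring $M$ cannot increase these quantities. For classical variables $U,V$ and bounded $F$,*

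$$\mathbb EF(U,V)\le I(U;V)+\log\mathbb Ee^{F(U,V')},$$

*where $V'$ is a copy of $V$ independent of $U$.*
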